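# THE EXPONENTIAL RATE OF THE RADEMACHER COMPLEXITY UNDER $L_{1,\infty}$-WEIGHT NORMALIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider deep neural networks with bias neurons, $m$ inputs, $k$ hidden layers, width $W$, a $\rho$-Lipschitz activation, and $L_{1,\infty}$ norm at most $c$ in each hidden layer. Norm-based bounds on their Rademacher complexity grow like $G=(c\rho)^k$, and parameter-counting bounds grow like $W$. We show that both can be exponentially loose at the same time. For tanh and other sigmoidal activations, up to a factor polynomial in $k$, the complexity on every sample of size $n$ is at most
$$n^{-1/2}\min\big\{G,\;G^{m/4},\;G^{m/(m+3)}W^{3/(2m+6)},\;W\big\}.$$
For tanh, every $c>1$, and every $m\ge2$, we prove a lower bound with the same exponents. This determines the exponential growth rate in the depth at every width. A weaker improvement holds for all bounded Lipschitz activations, with an exponent that depends only on the intrinsic dimension of the sample. We deduce generalization bounds for regression, where ReLU is also allowed, and for classification.

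*Key words and phrases:* Deep neural networks, generalization, lower bounds, Rademacher complexity, weight normalization.

## 1. Introduction

A deep neural network (DNN) may have many more parameters than observations, and constraining its weights is a standard defense against overfitting. Wen et al. (2021) bound by $c$ the $L_1$ norm of the weights and bias entering each hidden neuron. Their main theorem bounds the Rademacher complexity by a multiple of $G\sqrt{(k+\log m)/n}$, where $G=(c\rho)^k$ and $c\rho\ge 1$. When $c\rho>1$, the dominant factor is $G$, which is exponential in the depth.

This factor is common to the norm-based literature. Golowich, Rakhlin and Shamir (2018) replaced the additional factor $2^k$ of Neyshabur, Tomioka and Srebro (2015) by $\sqrt k$. Barron and Klusowski (2019) and Nakhleh and Nowak (2026) treated path norms and more general activations. Sellke (2023) showed that $\sqrt k$ can often be removed under Frobenius constraints. All of these bounds remain linear in the product of the layer norms or in the path norm. For bounded outputs, counting parameters gives instead a bound of order $W/\sqrt n$, up to a polynomial in $k$ (Anthony and Bartlett (1999); Long and Sedghi (2020)). Ignoring such polynomials, the best bound known to us for $m\ge2$ is therefore $\min\{G,W\}/\sqrt n$.

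We make three contributions. First, we replace $\min\{G,W\}$ by a quantity that is exponentially smaller over a range of widths in every fixed dimension, and at unlimited width when $m\le3$. Second, we show that the new exponents are optimal for tanh. Third, we obtain the corresponding generalization bounds.

The closest earlier method is that of Suzuki, Abe and Nishimura (2020), who compare a network with a compressed copy under an assumption of spectral decay in the hidden layers. We use the same kind of comparison, but derive the decay from the $L_{1,\infty}$ constraint, on every sample. The derivation uses the representation of ReLU networks as differences of convex functions (Zhang, Naitzat and Lim (2018)) and the parametrization of monotone maps due to Minty (1962). The exponent $3/(2m)$ that it produces is known for shallow ReLU networks (Siegel and Xu (2024)). For univariate ReLU networks, Nakhleh and Nowak (2026) proved that depth does not enlarge the norm ball by more than a constant factor. Our lower bound multiplies waves of increasing frequency. A related modulation of ridge functions, with two hidden ReLU layers, appears in Maiale (2026).

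Section 2 describes the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Supplementary Material at the end.

## 2. The Model

### 2.1. The prediction problem

Let $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, be independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, where $\mathcal X=[-1,1]^m$. For a loss $L$, the generalization error of $f$ is
$$\mathcal E_L(f)=\Big|\mathbb E_{\mathcal D}L(f(\boldsymbol x),y)-\frac1n\sum_{i=1}^nL(f(\boldsymbol x_i),y_i)\Big|.$$

### 2.2. Sparse DNNs

Fix widths $\boldsymbol d=(d_0,\dots,d_{k+1})$ with $d_0=m$. Put $h_0(\boldsymbol x)=(1,\boldsymbol x)$, and define
$$f_{\ell j}=\langle v_{\ell j},h_{\ell-1}\rangle\quad(1\le j\le d_\ell),\qquad h_\ell=\big(1,\sigma(f_{\ell1}),\dots,\sigma(f_{\ell d_\ell})\big).$$
We call $\sigma(f_{\ell j})$ a *neuron in layer $\ell$*. The output is $f=(f_{k+1,j})_j$. For scalar outputs, the class $\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o}$ of Wen et al. (2021) is given by the constraints
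$$\|v_{\ell j}\|_1\le c\quad(\ell\le k),\qquad \|v_{k+1,1}\|_1\le o.$$
The class $\mathcal S_c^{k,\boldsymbol d,\sigma}$ has the same hidden constraints and an unconstrained output layer. Write
$$G=(c\rho)^k,\qquad W=\max\{d_0,\dots,d_k\}.$$

We use three conditions on the activation.

(C1). $\sigma$ is $\rho$-Lipschitz, $\sigma(0)=0$, and $c\rho\ge1$.

(C2). $\sigma'$ has a version with values in $[0,\rho]$ for which each set $\{\sigma'>\lambda\}$ is an interval, possibly empty or unbounded.

(C3). $|\sigma|\le1$.

Conditions (C2) and (C3) hold for tanh, hard tanh, softsign, and the centered logistic function. ReLU and leaky ReLU satisfy (C2).

## 3. The Learning Theory

Throughout this section $k\ge1$. We write $C$ for absolute constants and $C_m$ for constants depending only on $m$. Define
$$\Psi(G,W)=\min\Big\{G,\;G^{m/4},\;G^{\frac m{m+3}}W^{\frac3{2m+6}},\;W\Big\}.$$

### 3.1. Rademacher complexities

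For $S=\{\boldsymbol x_1,\dots,\boldsymbol x_n\}$ and independent Rademacher variables $\epsilon_i$, let
$$\widehat{\mathfrak R}_S(\mathcal F)=\mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\epsilon_if(\boldsymbol x_i),\qquad \mathfrak R_n(\mathcal F)=\mathbb E_S\widehat{\mathfrak R}_S(\mathcal F).$$

**Theorem 1.** *Assume* (C1) *and* (C3), *and let $S\subseteq\mathcal X$ be any sample of size $n$.*

*(a) If* (C2) *holds, then*
$$\widehat{\mathfrak R}_S(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\le C_m\,o\,k^2\log(2G)\,\frac{\Psi(G,W)}{\sqrt n}.$$

*(b) Without* (C2), *suppose that $W\le G^2$. Let $A\ge1$ and $s>0$ be such that, for every integer $q\ge1$, the sample can be covered by at most $Aq^s$ balls of radius $1/q$ in the maximum norm. Then*
$$\widehat{\mathfrak R}_S(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\le CA\,o\,k^2\sqrt{\log(2G)}\;\frac{G^{\frac s{s+2}}W^{\frac1{s+2}}}{\sqrt n}.$$
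*The values $A=1$ and $s=m$ are admissible for every sample.*

**Remark 1.** The regimes of $\Psi$ are as follows.

| | Narrow | Intermediate | Wide |
|---|---|---|---|
| $m\le2$ | $W$, if $W\le G^{m/4}$ | absent | $G^{m/4}$, if $W\ge G^{m/4}$ |
| $m=3$ | $W$, if $W\le G^{2/3}$ | $G^{1/2}W^{1/4}$ | $G^{3/4}$, if $W\ge G$ |
| $m\ge4$ | $W$, if $W\le G^{\frac{2m}{2m+3}}$ | $G^{\frac m{m+3}}W^{\frac3{2m+6}}$ | $G$, if $W\ge G^2$ |

At $W=G$, the norm-based and parameter-counting bounds both have order $G$. There $\Psi$ is smaller by a factor of at least $(c\rho)^{3k/(2m+6)}$. For $c\rho>1$ and large $k$, Theorem 1 thus beats even the bound obtained by deleting $\sqrt k$ from the theorem of Wen et al. (2021).

**Remark 2.** Condition (C3) cannot be dropped, because the ReLU class contains the constants $\pm oG$. For ReLU, the improvement appears after composition with a bounded loss; see Theorem 3.

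The next theorem shows that each of the four terms in $\Psi$ is needed.

**Theorem 2.** *Let $\sigma=\tanh$, $c>1$, $m\ge2$, and $\eta\in(0,1)$, so that $G=c^k$. There is a constant $K=K(c,m,\eta)$ with the following property. For all $k\ge1$, $n\ge1$, $o>0$, and $d_1=\dots=d_k=W\ge m$, there is a distribution on $\mathcal X$ under which*
$$\mathfrak R_n(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\ge\frac{o}{K\sqrt n}\,\min\big\{\Psi(G,W),\sqrt n\big\}^{1-\eta}.$$

**Remark 3.** In this setting, fix $o$ and $\beta>0$, and let $W=\lceil c^{\beta k}\rceil$. Theorems 1 and 2 give
$$\lim_{k\to\infty}\frac{\log\sup_{n,S}\sqrt n\,\widehat{\mathfrak R}_S(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})}{k\log c}=\min\Big\{1,\ \frac m4,\ \frac{2m+3\beta}{2m+6},\ \beta\Big\}.$$
The earlier results give the upper bound $\min\{1,\beta\}$.

### 3.2. Generalization bounds for regression

Here $d_{k+1}=1$, and the activation may be unbounded.

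**Theorem 3.** *Assume* (C1) *and* (C2). *Let $L$ be $1$-Lipschitz in its first argument, with $|L|\le1$, and fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal S_c^{k,\boldsymbol d,\sigma}$ satisfies*
$$\mathcal E_L(f)\le C_mk^2\log(2tG)\frac{\Psi(tG,W)}{\sqrt n}+\sqrt{\frac{2\log(2(t+1)^2/\delta)}n},$$
*where $t=\|v_{k+1,1}\|_1+1$.*

**Remark 4.** The assumptions on the loss are those of Theorem 2 of Wen et al. (2021), whose bound is linear in $tG$. They cover the truncated squared and absolute errors.

### 3.3. Generalization bounds for classification

Let $d_{k+1}=m_2\ge2$ be the number of classes, and let $L_C(z,y)=\log\sum_je^{z_j}-z_y$ be the cross-entropy loss.

**Theorem 4.** *Assume* (C1)–(C3), *and fix $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal S_c^{k,\boldsymbol d,\sigma}$ satisfies*
$$\mathcal E_{L_C}(f)\le C_m\,t\,\frac{k^2\log(2G)\Psi(G,W)+\sqrt{\log m_2}}{\sqrt n}+(2t+\log m_2)\sqrt{\frac{\log(2(t+1)^2/\delta)}{2n}},$$
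*where $t=\sum_j\|v_{k+1,j}\|_1+1$.*

## 4. Conclusion

For $L_{1,\infty}$-normalized tanh networks with $c>1$ and $m\ge2$, we have determined the exponential rate of the Rademacher complexity jointly in the depth and the width. The product of the norms gives the correct rate only when $m\ge4$ and the width is at least about $G^2$.

The results concern exponents. The prefactor $k^2\log(2G)$ has not been optimized, and the earlier bounds have smaller prefactors in the regimes where $\Psi=\min\{G,W\}$. The gain in the exponent decreases as the dimension grows. We have not proved lower bounds matching Theorem 1(b), the case $m=1$, or the ReLU case of Theorem 3.

## Supplementary Material

### S1. Standard tools

Identify a function with its vector of values on $S$, and write $\|u\|_n^2=n^{-1}\sum_iu_i^2$. For a bounded set $E\subset\mathbb R^n$, put
$$Z_E=\sup_{u\in E}\frac1{\sqrt n}\sum_i\epsilon_iu_i,\qquad w(E)=\mathbb EZ_E,\qquad r(E)=\sup_{u\in E}\|u\|_n.$$
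The functional $w$ is additive under Minkowski sums. It is unchanged by translation, reflection, and taking convex hulls. We use the following published results.

**(T1) Contraction.** Applying a $\lambda$-Lipschitz function to each coordinate multiplies $w$ by at most $\lambda$. The functions may differ between coordinates (Shalev-Shwartz and Ben-David (2014, Lemma 26.9)).

**(T2) Concentration.** If $r(E)\le r$, then $\mathbb P(Z_E>w(E)+u)\le e^{-u^2/(8r^2)}$ for $u>0$ (Boucheron, Lugosi and Massart (2013, Theorem 6.10)). Integrating a union bound shows that, if $r(E_j)\le r$ for $j\le N$,
$$w\Big(\bigcup_{j\le N}E_j\Big)\le\max_jw(E_j)+Cr\sqrt{\log N}.\tag{S.1}$$

**(T3) Entropy.** If $r(E)\le1$, then $w(E)\le C\int_0^1\sqrt{\log\mathcal N(E,\|\cdot\|_n,u)}\,du$, where $\mathcal N$ is the covering number (Dudley (1967)). The convex functions on $\mathcal X$ that are bounded by $\gamma$ and $\gamma$-Lipschitz have supremum-norm entropy at most $C_m(\gamma/u)^{m/2}$ at scales $0<u\le\gamma$ (Bronshtein (1976)).

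**(T4) The norm-based bound.** The first inequality in Theorem 1 of Wen et al. (2021) states that, for $k\ge0$,
$$w(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\le o\sqrt{(k+1)\log16}\Big(\sum_{\ell=0}^k(c\rho)^\ell+G\Big)+oG\sqrt{2\log(2m)}.$$
Under (C1), the right side is at most $C_m(k+1)^{3/2}oG$.

### S2. Technical lemmas for the upper bound

Assume (C1), and allow $k=0$. Lipschitz constants on $\mathbb R^m$ refer to the maximum norm. By induction, each coordinate of $h_\ell$ is $(c\rho)^\ell$-Lipschitz on $\mathbb R^m$ and bounded by $(c\rho)^\ell$ on $\mathcal X$.

Fix $1$-Lipschitz functions $\phi_i:\mathbb R\to[-1,1]$ and a number $\Gamma\ge\max\{1,oG\}$. We study the set
$$\mathcal A=\Big\{\big(\phi_i(f(\boldsymbol x_i))\big)_{i\le n}:f\in\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o}\Big\}.$$

Call a pair $(D,\kappa)$, with $D\ge1$ and $\kappa>0$, *admissible* if the following holds. For every network in the class and every $0\le\ell\le k$, there is a subspace of $\mathbb R^n$ of dimension at most $D$ within $\|\cdot\|_n$-distance $(c\rho)^\ell\kappa$ of each coordinate of $h_\ell$. The subspace may depend on the network and on $\ell$.

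**Lemma 1.** *If $(D,\kappa)$ is admissible, then*
$$w(\mathcal A)\le C\sqrt{(k+1)WD\log(1+2\sqrt D/\kappa)}+C(k+1)^2\,\Gamma\kappa\sqrt{\log(2W)}.$$

*Proof.* Put $c_\ell=c$ for $\ell\le k$, $c_{k+1}=o$, and $\gamma_\ell=c_\ell(c\rho)^{\ell-1}$. Then $\gamma_\ell=c_\ell\rho\gamma_{\ell-1}$ for $\ell\ge2$, and $\gamma_{k+1}\le\Gamma$.

*Step 1: rounding.* We round each network, layer by layer, to a reference network that obeys the same constraints. Suppose that the reference layers before $\ell$ have been chosen, with output $\hat h_{\ell-1}$. Fix a subspace for $\hat h_{\ell-1}$ as in the definition of admissibility, and let $P$ be the orthogonal projection onto it.

The set $\{P\langle v,\hat h_{\ell-1}\rangle:\|v\|_1\le c_\ell\}$ lies in a ball of radius $\gamma_\ell$ and dimension at most $D$. It therefore contains a $(\gamma_\ell\kappa/\sqrt D)$-net with at most $(1+2\sqrt D/\kappa)^D$ points. Fix one weight vector of norm at most $c_\ell$ for each net point. All these choices depend only on the earlier reference layers. Round each $v=v_{\ell j}$ to one of the chosen vectors $\hat v$, so that
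$$\|P\langle v-\hat v,\hat h_{\ell-1}\rangle\|_n\le\gamma_\ell\kappa/\sqrt D.$$
There are at most $(k+1)W$ weight vectors to round. Hence the number $N$ of reference networks satisfies
$$\log N\le(k+1)WD\log(1+2\sqrt D/\kappa).\tag{S.2}$$

*Step 2: the rounding errors.* Fix a reference network $\hat f$ that occurs in Step 1. Let $E_{\ell j}$ be the set of differences $f_{\ell j}-\hat f_{\ell j}$ over all networks rounded to $\hat f$. Put $r_\ell=\max_jr(E_{\ell j})$ and $w_\ell=\max_jw(E_{\ell j})$, with $r_0=w_0=0$. We have
$$f_{\ell j}-\hat f_{\ell j}=\langle v,h_{\ell-1}-\hat h_{\ell-1}\rangle+P\langle v-\hat v,\hat h_{\ell-1}\rangle+(I-P)\langle v-\hat v,\hat h_{\ell-1}\rangle.$$

The first term vanishes for $\ell=1$. For $\ell\ge2$, it lies in $c_\ell$ times the convex hull of the sets $\pm H_a$, $a\le d_{\ell-1}$, where
$$H_a=\{\sigma(\hat f_{\ell-1,a}+e)-\sigma(\hat f_{\ell-1,a}):e\in E_{\ell-1,a}\}.$$
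Here $r(H_a)\le\rho r_{\ell-1}$, and (T1) gives $w(H_a)\le\rho w_{\ell-1}$.

The second term lies in a fixed ball of dimension at most $D$ and radius $\gamma_\ell\kappa/\sqrt D$. This ball has $w\le\gamma_\ell\kappa$. The third term lies in the convex hull of at most $2(W+1)$ fixed vectors, each of norm at most $2\gamma_\ell\kappa$.

It follows that $r_\ell\le c_\ell\rho r_{\ell-1}+3\gamma_\ell\kappa$, so $r_\ell\le3\ell\gamma_\ell\kappa$. By (S.1),
$$w_\ell\le c_\ell\rho\big(w_{\ell-1}+Cr_{\ell-1}\sqrt{\log(2W)}\big)+C\gamma_\ell\kappa\sqrt{\log(2W)}.$$
Thus $w_\ell/\gamma_\ell$ increases by at most $C\ell\kappa\sqrt{\log(2W)}$ at layer $\ell$. Summing gives
$$w_{k+1}\le C(k+1)^2\Gamma\kappa\sqrt{\log(2W)}.$$

*Step 3: the union.* By (T1), the part of $\mathcal A$ arising from networks rounded to $\hat f$ has $w\le w_{k+1}$. Since $|\phi_i|\le1$, its radius is at most one. Apply (S.1) to these $N$ parts and use (S.2). ∎

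Let $\mathrm{DC}(\gamma)$ be the set of functions $p-\tilde p$, where $p$ and $\tilde p$ are convex and $\gamma$-Lipschitz on $\mathbb R^m$.

**Lemma 2.** *Under* (C2), *each coordinate of $h_\ell$ belongs to $\mathrm{DC}((c\rho)^\ell)$, and $f\in\mathrm{DC}(\Gamma)$.*

*Proof.* The coordinates of $h_0$ belong to $\mathrm{DC}(1)$. The set $\mathrm{DC}(\gamma)$ is convex, symmetric, and invariant under adding constants. It therefore suffices to show that $u\in\mathrm{DC}(\gamma)$ implies $\sigma\circ u\in\mathrm{DC}(\rho\gamma)$.

For $u=p-\tilde p$ and real $a,b$,
$$\max(u,a)=\max(p,\tilde p+a)-\tilde p,\qquad\min(u,b)=p-\max(\tilde p,p-b).$$
A maximum of two convex $\gamma$-Lipschitz functions is convex and $\gamma$-Lipschitz. Hence projection onto a closed interval preserves $\mathrm{DC}(\gamma)$.

Let $\pi_\lambda$ be the projection onto the closure of $\{\sigma'>\lambda\}$, with $\pi_\lambda=0$ if that set is empty. The formulas above give $\pi_\lambda\circ u=p_\lambda-\tilde p_\lambda$. Both terms are measurable in $\lambda$, because the endpoints of the interval are monotone in $\lambda$. By Fubini's theorem, $\sigma(b)-\sigma(a)=\int_0^\rho(\pi_\lambda(b)-\pi_\lambda(a))\,d\lambda$. Therefore
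$$\sigma\circ u-\sigma(u(0))=\int_0^\rho(p_\lambda-p_\lambda(0))\,d\lambda-\int_0^\rho(\tilde p_\lambda-\tilde p_\lambda(0))\,d\lambda.$$
Both integrals are convex and $\rho\gamma$-Lipschitz. ∎

**Lemma 3.** *Under* (C2), *for every integer $q\ge1$, the following pair is admissible:*
$$D=(m+1)q^m\log_2(2W),\qquad\kappa=16m^{3/4}q^{-3/2}.$$

*Proof.* By Lemma 2 and scaling, it suffices to approximate any $N\le W$ functions $u_a=p_a-\tilde p_a\in\mathrm{DC}(1)$ by a subspace that contains the constants.

For each of the $2N$ convex functions $p$, choose a subgradient $g_p(x)$ at each sample point. Then $\|g_p(x)\|_1\le1$. Let $\bar g$ be the average of the $g_p$, and put
$$z(x)=x+\bar g(x)\in[-2,2]^m.$$
Divide $[-2,2]^m$ into $q^m$ equal cubes, of Euclidean diameter $\Delta=4\sqrt m/q$. Group the sample points according to the cube containing $z(x)$. Let $V$ be the space of functions on $S$ that are affine on each group. It contains the constants, and $\dim V\le(m+1)q^m$.

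Choose a representative of each group, and write $x'$ for the representative of $x$. Set
$$b_p(x)=p(x)-p(x')-\langle g_p(x'),x-x'\rangle,$$
so that $p-b_p\in V$. By convexity,
$$0\le b_p(x)\le\langle g_p(x)-g_p(x'),x-x'\rangle\le2\|x-x'\|_\infty.\tag{S.3}$$
Averaging over $p$ shows that the vectors $x-x'$ and $\bar g(x)-\bar g(x')$ have a nonnegative inner product. Their sum has length at most $\Delta$. Hence
$$\|x-x'\|_2\le\Delta,\qquad\langle\bar g(x)-\bar g(x'),x-x'\rangle\le\Delta^2/4.$$

By (S.3), each $b_p(x)$ is at most $2\Delta$, while the average over $p$ is at most $\Delta^2/4$. The average of $b_p(x)^2$ over $p$ is thus at most $\Delta^3/2$, at every sample point. Consequently,
$$\frac1N\sum_a\operatorname{dist}(u_a,V)^2\le\frac2N\sum_a\big(\|b_{p_a}\|_n^2+\|b_{\tilde p_a}\|_n^2\big)\le2\Delta^3.$$
At least half of the $u_a$ are therefore within $2\Delta^{3/2}=\kappa$ of $V$. Repeat the construction for the remaining functions. After at most $\log_2(2W)$ rounds none remain, and the sum of the subspaces has the required properties. ∎

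**Lemma 4.** *Under* (C2),
$$w(\mathcal A)\le C_m(k+1)^2\log(2\Gamma)\,\Psi(\Gamma,W).$$
*Without* (C2), *if $W\le\Gamma^2$ and $S$ satisfies the covering condition of Theorem 1(b), then*
$$w(\mathcal A)\le CA(k+1)^2\sqrt{\log(2\Gamma)}\;\Gamma^{\frac s{s+2}}W^{\frac1{s+2}}.$$

*Proof.* We treat the four terms of $\Psi$ in turn. The term $\Gamma$ follows from (T1) and (T4).

The term $\Gamma^{m/4}$ needs a proof only for $m\le3$. By Lemma 2 and $|f(0)|\le\Gamma$, each $f$ is a difference of two convex $\Gamma$-Lipschitz functions bounded by $2\Gamma$ on $\mathcal X$. Hence (T3) gives
$$w(\mathcal A)\le C_m\int_0^1(\Gamma/u)^{m/4}\,du\le C_m\Gamma^{m/4}.$$

If $W>\Gamma^2$, the last two terms of $\Psi$ exceed $\Gamma$. We may thus assume that $W\le\Gamma^2$, so that $\log(2W)\le2\log(2\Gamma)$. Use Lemma 3 with $q=\lfloor(\Gamma^2/W)^{1/(m+3)}\rfloor\ge1$. Then $\log(1+2\sqrt D/\kappa)\le C_m\log(2\Gamma)$, and
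$$\max\big\{\sqrt{Wq^m},\ \Gamma q^{-3/2}\big\}\le2^{3/2}\,\Gamma^{\frac m{m+3}}W^{\frac3{2m+6}}.$$
Lemma 1 now gives the third term.

The pair $(W+1,1/\Gamma)$ is admissible, as one sees by taking the span of the coordinates of $h_\ell$. Lemma 1 applied to this pair gives the fourth term.

For the second assertion, partition $S$ according to a cover by balls of radius $1/q$. Approximation by functions that are constant on each part shows that $(Aq^s,1/q)$ is admissible. Take $q=\lfloor(\Gamma^2/W)^{1/(s+2)}\rfloor$. Then $\sqrt D/\kappa\le\sqrt A\,\Gamma$, and both $\sqrt{Wq^s}$ and $\Gamma/q$ are at most $2\Gamma^{s/(s+2)}W^{1/(s+2)}$. Apply Lemma 1. ∎

### S3. Proof of Theorem 1

A neuron in layer $k$ equals $\phi(\rho f_{kj})$, where $\phi(u)=\sigma(u/\rho)$ is $1$-Lipschitz and bounded by one. The function $\rho f_{kj}$ is a network with $k-1$ hidden layers and output constraint $c\rho$. The set $\mathcal A$ of all such neurons is therefore covered by Lemma 4, with $k-1$ in place of $k$ and $\Gamma=G$.

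The class $\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o}$ lies in $o$ times the convex hull of $\mathcal A\cup(-\mathcal A)\cup\{1,-1\}$. By (S.1),
$$\sqrt n\,\widehat{\mathfrak R}_S(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\le o\,(w(\mathcal A)+C).$$
Both parts follow, since $G,W\ge1$. ∎

### S4. Proof of Theorem 2

Let $\sigma=\tanh$ and $c>1$. We construct a network that approximates a random trigonometric polynomial. To amplify signals within the norm constraint, we use the functions
$$\tau_1(y)=\tanh y,\qquad\tau_{r+1}(y)=\tanh\big(c\,\tau_r(y/c)\big).$$

**Lemma 5.**

*(a) Let $y$ be an affine combination of neurons in layer $\ell$, or of inputs if $\ell=0$, whose coefficients have $L_1$ norm at most $c^r$. Then $\tau_r(y)$ can be realized as a neuron in layer $\ell+r$, using one neuron in each of the layers $\ell+1,\dots,\ell+r$. We call this chain a relay.*

*(b) Each $\tau_r$ is odd, increasing, and $1$-Lipschitz. Moreover, $|\tau_r(y)-y|\le a_c|y|^3$, where $a_c=c^2/(3(c^2-1))$.*

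*(c) We have $\inf_r\tau_r(\infty)>0$, and $\tau_r(y)/\tau_r(\infty)\to1$ as $y\to\infty$, uniformly in $r$.*

*Proof.* Parts (a) and (b) follow by induction. For the last inequality in (b), use $|\tanh u-u|\le|u|^3/3$, $|c\tau_r(y/c)|\le|y|$, and $1/3+a_c/c^2=a_c$.

For (c), let $\varphi(u)=\tanh(cu)$. This map has a unique positive fixed point $u_*<1$, which attracts all of $(0,\infty)$. Thus $\tau_r(\infty)=\varphi^{\circ(r-1)}(1)\ge u_*$. By (b), there is $y_0>0$ with $\tau_r(y_0)\ge y_0/2$ for all $r$. For $r>j$ we have $\tau_r(y)=\varphi^{\circ j}(\tau_{r-j}(y/c^j))$, and hence
$$\frac{\tau_r(y)}{\tau_r(\infty)}\ge\frac{\varphi^{\circ j}(y_0/2)}{\varphi^{\circ j}(1)}\qquad(y\ge c^jy_0).$$
The right side tends to one as $j\to\infty$. For fixed $j$, only finitely many indices $r\le j$ remain, and the convergence holds for each of them. ∎

**Lemma 6.** *For $\alpha\in(0,1)$ there is $K=K(c,m,\alpha)>1$ with the following property. Let $\nu\ge1$, $a\in[0,1]^m$, and $c^r\ge K\nu$. There are at most $K\nu$ neurons $\psi_t$ in layer $r$, each a relay from the inputs, such that for every $\omega\in[0,\nu]$ there are coefficients $\beta_0,\beta_1,\ldots\in[-K,K]$ with*
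$$\Big|\cos(2\pi\omega\langle a,x\rangle)-\beta_0-\sum_{t\ge1}\beta_t\psi_t(x)\Big|\le\alpha\qquad(x\in[0,1]^m).$$

*Proof.* The function $H=1/2+\tau_r/(2\tau_r(\infty))$ is the distribution function of a random variable $X$. By Lemma 5(c), there is $R$, independent of $r$, with $\mathbb P(|X|>R)\le\alpha/4$.

Put $h=\alpha/(8\pi\nu)$, $T=\lceil m/h\rceil$, $u(z)=\cos(2\pi\omega z)$, and $\Delta_t=u(th)-u((t-1)h)$. Define the step function
$$\bar u(z)=u(0)+\sum_{t=1}^T\Delta_t\mathbf 1\{z\ge th\}.$$
If $z\in[0,m]$ and $|X|\le R$, then $\bar u(z-hX/R)$ is a value of $u$ at a point within $2h$ of $z$. It therefore differs from $u(z)$ by at most $\alpha/2$. Since $|\bar u|\le1$, the function
$$\mathbb E\,\bar u(z-hX/R)=u(0)+\sum_{t=1}^T\Delta_tH\big(R(z/h-t)\big)$$
is within $\alpha$ of $u$ on $[0,m]$.

Take $\psi_t(x)=\tau_r(R(\langle a,x\rangle/h-t))$. The argument has coefficient norm at most $K\nu$, so Lemma 5(a) applies. The coefficients are $\beta_0=(u(0)+u(Th))/2$ and $\beta_t=\Delta_t/(2\tau_r(\infty))$, which are bounded by Lemma 5(c). ∎

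**Lemma 7.** *For each integer $J\ge1$ there is $K=K(c,m,J)$ with the following property. Let $U,B\ge1$ be integers, and put $M=B^{mJ}$ and $N=U^mM$. Suppose that $n\ge KN$ and*
$$G\ge KB^{m/2}\sqrt{\log(2N)}\,\max\big\{\sqrt N\,U^{3/2},\ N^{2/m}\big\},\tag{S.4}$$
$$W\ge K\big(U^m+M+B^mN^{1/m}\big).\tag{S.5}$$
*Then $\mathfrak R_n(\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o})\ge K^{-1}o\sqrt{N/n}$ under the uniform distribution on a finite grid.*

*Proof.* We use a parameter $\alpha\in(0,1/4]$, to be fixed in Step 5 in terms of $c,m,J$. In this proof, $C$ and the constants in $O(\cdot)$ may depend on $c,m,J$, but not on $\alpha$. Constants $K$ may also depend on $\alpha$. Both kinds may change from line to line.

*Step 1: a random polynomial.* Put $\nu_j=3U(3B)^{j-1}$, $Q=\nu_{J+1}$, and
$$\Omega=\{0,1/Q,\dots,(Q-1)/Q\}^m,\qquad|\Omega|=3^{m(J+1)}N.$$
For $\xi_0\in\{1,\dots,U\}^m$ and $\xi_1,\dots,\xi_J\in\{1,\dots,B\}^m$, let
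$$e_\xi(x)=\cos(2\pi\langle\xi_0,x\rangle)\prod_{j=1}^J\cos(2\pi\nu_j\langle\xi_j,x\rangle).$$
The frequencies $\pm\xi_0\pm\nu_1\xi_1\pm\dots\pm\nu_J\xi_J$ are all distinct modulo $Q$. Indeed, reduction modulo $3U$ determines $\pm\xi_0$. After subtracting it and dividing by $3U$, reduction modulo $3B$ determines $\pm\xi_1$, and so on. Hence the $N$ functions $e_\xi$ are orthogonal on $\Omega$, with
$$\sum_{x\in\Omega}e_\xi(x)^2=\Lambda^2,\qquad\Lambda^2=2^{-J-1}|\Omega|.$$

Let $g_x$, $x\in\Omega$, be independent standard normal variables. Then so are the variables $\theta_\xi=\Lambda^{-1}\sum_xg_xe_\xi(x)$. Put $\epsilon_x=\operatorname{sgn}g_x$ and $Y=N^{-1/2}\sum_\xi\theta_\xi e_\xi$. Since $\mathbb E\epsilon_x\theta_\xi=\sqrt{2/\pi}\,e_\xi(x)/\Lambda$,
$$\mathbb E\sum_{x\in\Omega}\epsilon_xY(x)=\sqrt{2N/\pi}\,\Lambda=b_0|\Omega|,\tag{S.6}$$
where $b_0>0$ depends only on $m$ and $J$.

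We can write $Y=Y_J$, where
$$Y_0=U^{-m/2}\sum_{\xi_0}\theta_{\xi_0}\cos(2\pi\langle\xi_0,x\rangle),\qquad Y_j=B^{-m/2}\sum_{b\in\{1,\dots,B\}^m}\cos(2\pi\nu_j\langle b,x\rangle)\,Y_{j-1}^{(b)}.$$
Here the $Y_{j-1}^{(b)}$ are copies of $Y_{j-1}$ built from disjoint sets of the $\theta_\xi$. Each $Y_j(x)$ is centered normal with variance at most one.

For every copy of $Y_j$ we construct a random neuron $F_j$ in a layer $\ell_j$, to be specified in Step 4. It will be an odd function of the coefficients of that copy. With $\|\cdot\|_{L^2}$ taken over the coefficients, put
$$\varepsilon_j=\max_{x\in\Omega}\|F_j(x)/\alpha-Y_j(x)\|_{L^2}.$$
By Lemma 5(b), for every random variable $Z$ and every $r$,
$$\|\tau_r(\alpha Z)/\alpha-Y_j(x)\|_{L^2}\le\|Z-Y_j(x)\|_{L^2}+C\alpha^2.\tag{S.7}$$

*Step 2: level zero.* The set $\{a\in[0,1]^m:\|a\|_\infty=1\}$ has an $(\alpha/U)$-net in the $L_1$ norm with at most $KU^{m-1}$ points. Assign to each $\xi_0$ a net point $a$ nearest to $\xi_0/\|\xi_0\|_\infty$. Let $n_a$ be the number of frequencies assigned to $a$, so that $\sum_an_a=U^m$.

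Apply Lemma 6 to each net point, with $\nu=U$ and the smallest permitted $r$, so that $c^r\le KU$. This gives at most $KU^m$ neurons $\psi_{a,t}$, which all $M$ copies share. Taking $\omega=\|\xi_0\|_\infty$, we obtain an approximation $u_{\xi_0}$ of $\cos(2\pi\langle\xi_0,x\rangle)$ with uniform error at most $(2\pi+1)\alpha$. Define
$$Z_0=U^{-m/2}\sum_{\xi_0}\theta_{\xi_0}u_{\xi_0},\qquad F_0=\tau_{\ell_0-r}(\alpha Z_0).$$
Independence of the coefficients and (S.7) give $\varepsilon_0\le C\alpha$.

Write $\psi_{a,0}=1$. The coefficient of $\psi_{a,t}$ in $Z_0$ is centered normal, with standard deviation at most $K\sqrt{n_a/U^m}$. By the Cauchy–Schwarz inequality, these standard deviations sum to at most
$$KU\sum_a\sqrt{n_a/U^m}\le KU^{(m+1)/2}.$$
The $M$ copies have at most $KN$ such coefficients in total. Hence, on an event $\mathcal G$ of probability at least $1-\alpha^2$, each coefficient is at most $K\sqrt{\log(2N)}$ times its standard deviation in absolute value. On $\mathcal G$, all copies of $F_0$ obey the norm constraint provided that
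$$c^{\ell_0}\ge KU^{(m+3)/2}\sqrt{\log(2N)}.\tag{S.8}$$

*Step 3: level $j\ge1$.* For each $b$, apply Lemma 6 with $a=b/B$, $\omega=\nu=\nu_jB$, and the smallest permitted $r$. The resulting approximation has coefficient norm at most $K\nu_jB$. Multiply it by $\alpha$ and pass it through a relay ending in layer $\ell_{j-1}$. This obeys the norm constraint provided that
$$c^{\ell_{j-1}}\ge K(UB^j)^2.\tag{S.9}$$
By Lemma 5(b), we obtain a deterministic neuron $\chi_b$, shared by all copies at this level, with
$$|\chi_b/\alpha-\cos(2\pi\nu_j\langle b,x\rangle)|\le C\alpha.$$

To multiply two neurons, we use the four-neuron gate of Lin, Tegmark and Rolnick (2017):
$$\Pi(y,z)=\sum_{i,i'\in\{-1,1\}}ii'\tanh\big(\tfrac12+iy+i'z\big)=\int_{-y}^y\!\int_{-z}^z\tanh''\big(\tfrac12+u+u'\big)\,du'\,du.$$
It is odd in $y$, and $\Pi(y,z)=\mu yz\,(1+O(|y|+|z|))$ with $\mu=4\tanh''(1/2)\ne0$. Define
$$Z_j=B^{-m/2}\sum_b\frac{\Pi(\alpha F_{j-1}^{(b)},\alpha\chi_b)}{\mu\alpha^4},\qquad F_j=\tau_{\ell_j-\ell_{j-1}-1}(\alpha Z_j).$$
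The neurons of each gate lie in layer $\ell_{j-1}+1$ and have weight norm $1/2+2\alpha<c$. The coefficient norm of $\alpha Z_j$ is at most $KB^{m/2}$. Thus $F_j$ obeys the norm constraint provided that
$$c^{\ell_j-\ell_{j-1}-1}\ge KB^{m/2}.\tag{S.10}$$

All neurons are bounded by one. The $b$th term of the sum in $Z_j$ therefore equals
$$(F^{(b)}_{j-1}/\alpha)\big(\cos(2\pi\nu_j\langle b,x\rangle)+O(\alpha)\big).$$
It differs from the $b$th term of the sum in $Y_j$ by at most $\varepsilon_{j-1}+C\alpha(1+\varepsilon_{j-1})$ in $L^2$. These $B^m$ differences are independent. They are also centered, because they are odd functions of the coefficients. Hence $\|Z_j(x)-Y_j(x)\|_{L^2}$ obeys the same bound. By (S.7) and induction,
$$\varepsilon_J\le C\alpha.\tag{S.11}$$

*Step 4: depth and width.* Let $p$ be the smallest gap $\ell_j-\ell_{j-1}$ permitted by (S.10), and set $\ell_j=k-(J-j)p$. Then $\ell_J=k$ and $c^{\ell_j}\ge G/(KB^{m(J-j)/2})$. Conditions (S.8) and (S.9) follow from
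$$G\ge K\sqrt N\,U^{3/2}\sqrt{\log(2N)},\qquad G\ge KB^{m/2}\max_{0\le j\le J}U^2B^{m(J-j)/2+2j}.$$
The last exponent is affine in $j$, so the maximum equals $\max\{U^2\sqrt M,N^{2/m}\}$. Also, $U^2\sqrt M\le\sqrt N\,U^{3/2}$. Thus (S.4) implies both conditions. With $K$ large, it also makes all relay lengths positive.

In any one layer, the $\psi_{a,t}$ of Step 2 use at most $KU^m$ neurons. The relays for the $F_j$ and the gates use at most $4M$. The construction of the $\chi_b$ uses at most $KB^mN^{1/m}$, since $\nu_jB\le KN^{1/m}$. By (S.5), the network fits in width $W$. Unused neurons receive zero weights.

*Step 5: the complexity.* On $\mathcal G$, the function $oF_J$ belongs to the class. Off $\mathcal G$, use the zero function. Since $|F_J|\le1$, (S.6) and (S.11) give
$$\mathbb E\sup_f\sum_{x\in\Omega}\epsilon_xf(x)\ge o|\Omega|\,(b_0\alpha-C\alpha^2-\alpha^2)\ge o|\Omega|\,b_0\alpha/2,\tag{S.12}$$
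where we now fix $\alpha$ small enough for the last inequality.

Draw $\boldsymbol x_1,\dots,\boldsymbol x_n$ uniformly from $\Omega$, with new Rademacher signs $\epsilon'_i$. Put $\zeta_x=\sum_i\epsilon'_i\mathbf 1\{\boldsymbol x_i=x\}$ and $\lambda=n/|\Omega|\ge1$. Then $\mathbb E\zeta_x^2=\lambda$ and $\mathbb E\zeta_x^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|\zeta_x|\ge\sqrt\lambda/2$, and this expectation is the same for all $x$.

The vector $(\zeta_x)$ has the law of $(\epsilon_x|\zeta_x|)$, with the signs independent of the magnitudes. Jensen's inequality over the magnitudes and (S.12) give
$$n\,\mathfrak R_n\ge\frac{\sqrt\lambda}2\cdot\frac{o|\Omega|b_0\alpha}2\ge\frac{b_0\alpha}4\,o\sqrt{nN}.\qquad∎$$

*Proof of Theorem 2.* Put
$$N_*=\min\{\Psi(G,W)^2,n\},\qquad M_*=\min\{W,N_*\},\qquad D_*=N_*/M_*.$$
Since $N_*\le W^2$, we have $1\le D_*\le\sqrt{N_*}\le M_*\le W$. We also have
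$$X_*:=\max\big\{\sqrt{N_*}\,D_*^{3/(2m)},\ N_*^{2/m}\big\}\le G.$$
For the second entry, this follows from the second term of $\Psi$. For the first entry, it follows from the first term if $D_*=1$, and from the third term if $D_*=N_*/W$.

Choose
$$J=\lceil4/\eta\rceil,\qquad U=\lfloor D_*^{(1-\eta)/m}\rfloor,\qquad B=\lfloor M_*^{(1-\eta)/(mJ)}\rfloor.$$
Then $2^{-m(J+1)}N_*^{1-\eta}\le N\le N_*^{1-\eta}$ and $B^m\le N_*^{\eta/4}$.

Since $X_*\ge\sqrt{N_*}$, the right side of (S.4) is at most
$$KN_*^{\eta/8}\sqrt{\log(2N_*)}\,X_*^{1-\eta}\le KN_*^{-3\eta/8}\sqrt{\log(2N_*)}\;G.$$
Since $m\ge2$, each of $U^m$, $M$, and $N^{1/m}$ is at most $M_*^{1-\eta}$. The right side of (S.5) is thus at most $3KN_*^{-\eta/4}W$. Finally, $KN\le KN_*^{-\eta}n$.

All hypotheses of Lemma 7 therefore hold once $N_*$ exceeds a constant depending on $c,m,\eta$, and the lemma gives the theorem. For smaller $N_*$, the constant functions $\pm o$ give $\mathfrak R_n\ge o/(2\sqrt n)$, which suffices after enlarging $K$. ∎

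### S5. Proofs of Theorems 3 and 4

Suppose that the loss takes values in an interval of length $b$ on a class $\mathcal F$. Symmetrization and McDiarmid's inequality, applied to both signs, show that with probability at least $1-\delta'$,
$$\sup_{f\in\mathcal F}\mathcal E_L(f)\le2\,\mathfrak R_n(L\circ\mathcal F)+b\sqrt{\frac{\log(2/\delta')}{2n}}.\tag{S.13}$$

*Proof of Theorem 3.* For each integer $o\ge1$, apply (S.13) to $\mathcal{SN}^{k,\boldsymbol d,\sigma}_{c,o}$, with $b=2$ and $\delta'=\delta/(o(o+1))$. Bound the complexity by Lemma 4, with $\phi_i=L(\cdot,y_i)$ and $\Gamma=oG$. The failure probabilities sum to $\delta$. Given $f$, take $o=\lfloor t\rfloor$, which lies between $\|v_{k+1,1}\|_1$ and $t$. The bound is increasing in $o$, and the result follows. ∎

*Proof of Theorem 4.* For an integer $o\ge1$, let $\mathcal F_o$ be the subclass with $\sum_j\|v_{k+1,j}\|_1\le o$. By (C3), the loss on $\mathcal F_o$ lies in $[0,2o+\log m_2]$.

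The vector contraction inequality of Maurer (2016) states that, if the $\phi_i$ are $\lambda$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup_f\sum_i\epsilon_i\phi_i(f(\boldsymbol x_i))\le\sqrt2\,\lambda\,\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_{k+1,j}(\boldsymbol x_i),$$
with independent Rademacher variables $\epsilon_{ij}$. The cross-entropy loss has $\lambda=\sqrt2$. Hence
$$\sqrt n\,\widehat{\mathfrak R}_S(L_C\circ\mathcal F_o)\le2o\,\mathbb E\max_{j\le m_2}Z^{(j)},$$
where the $Z^{(j)}$ are independent copies of $Z_E$, and $E$ is the scalar class with output constraint one. Since $r(E)\le1$, (T2) bounds the expected maximum by $w(E)+C\sqrt{\log m_2}$. Bound $w(E)$ by Theorem 1(a). Then apply (S.13) and the union over $o$ as in the preceding proof. ∎
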